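# EXPONENTIAL LOWER BOUNDS FOR INCREMENTAL BUNDLE METHODS WITH PARTLY AGGREGATED CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental bundle method evaluates only some of the $N$ components of a convex sum at each iteration. Van Ackooij and Frangioni proposed saving memory by adding up the linearizations so obtained into *partly aggregated* rows of the master problem. We study this scheme, with their null-step test applied to the new row, and prove the following. (i) On the sum of $N$ copies of $|x|$, three prescribed initial iterations lead the greedy inner loop into $2^{\Omega(\sqrt N)}$ null steps. This happens with exact oracles and no row deletion, for all stabilization parameters and all master problem solvers. Full aggregation and full disaggregation both need $O(\log N)$ steps. (ii) With weighted copies, the bound becomes $2^{\Omega(N)}$. (iii) With exact oracles, fixed stabilization, and no deletion, the number of consecutive null steps is at most $2^N$ times the classical bound. The base 2 is sharp if groups and master solutions are chosen unfavorably, while fixed, cyclic, and random evaluation orders lose only a polynomial factor. (iv) The usual deletion rule can make the method cycle. (v) If the component values are also stabilized, using their Lipschitz constants, two rows suffice for an iteration bound independent of $N$ and of the evaluation order.

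**Key words.** nonsmooth optimization, bundle methods, incremental approach, cut aggregation, worst-case complexity

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

We consider the problem

$$\min\Big\{\, f(x)=\sum_{k\in\mathcal K}f^k(x)\ :\ x\in\mathbb R^n \Big\},\qquad |\mathcal K|=N, \tag{1.1}$$

where each component $f^k$ is convex, is accessed through its own oracle, and has a known Lipschitz constant $L^k>0$. We write $L=\sum_k L^k$. The standard source of (1.1) is Lagrangian relaxation of a block-structured program, where each oracle call solves a subproblem. As calls can be expensive, *incremental* bundle methods [7, 8, 18] interrupt the evaluation of a trial point once a subset $\mathcal Z\subseteq\mathcal K$ of the components has shown the current model to be inaccurate.

The information collected on $\mathcal Z$ must then be stored, and van Ackooij and Frangioni [18] describe three ways of doing so. With *full disaggregation*, every evaluated component gets its own row in the master problem. With *full aggregation*, a single row for $f$ is formed by completing the new linearizations with old ones for $\mathcal K\setminus\mathcal Z$. Both keep at least one $n$-vector per component. To avoid this cost, [18, section 3.4] proposes *partial aggregation*. The master problem retains one value variable $v^k$ per component, but receives only the summed row

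$$\sum_{k\in\mathcal Z}v^k\ \ge\ \langle z^{\mathcal Z},d\rangle-\alpha^{\mathcal Z}, \tag{1.2}$$

or one such row for each class of a partition of $\mathcal Z$. No theorem is stated in [18] for this variant, which is presented as covering the range between the other two. For those two, [18, Lemma 3.2] bounds the progress of a null step independently of $N$ and of the evaluation order. Estimates of this kind underlie the polynomial complexity bounds for proximal bundle methods [5, 11]. We ask how much of this survives partial aggregation.

It turns out that the scheme can be far worse than both extremes. Our example has $n=1$ and $f^k(x)=|x|$. After three prescribed iterations, every master problem has a unique primal solution and the inner loop makes the fewest calls possible. Yet the method runs through the states of a binary counter. Its number of null steps is exponential in the inverse of the relative tolerance, whereas for both extremes it is logarithmic. The cause is that the proximal term controls the step $d$, but not the way in which the model value is split among the $v^k$. Once this split is stabilized too, partial aggregation keeps its memory saving and recovers the classical iteration bound.

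Intermediate aggregation levels have long been studied for the L-shaped method [4, 17]. The closest work we know is that of Biel and Johansson [3], where the partition may change between iterations and worst-case upper bounds are derived. There the rows of an iteration together cover all components, so they imply the fully aggregated row and the phenomenon studied here does not arise. Nemirovski's exponential example for the cutting-plane method [16, section 3.3.2] concerns an unstabilized method in growing dimension, whereas ours concerns a proximal method on the real line. Our construction is in the spirit of Klee and Minty [12], and it borrows two known ideas. One is that 0–1 linear systems can produce exponentially small numbers (see, e.g., [1]). The other is that cover inequalities describe superincreasing knapsack polytopes [13]. What we need of both is proved directly.

Section 2 specifies the method, and section 3 proves the lower bound. Section 4 gives upper bounds and discusses evaluation orders and row deletion. Section 5 presents the stabilized variant, and section 6 concludes.

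## 2. Ingredients of the method.

A set used as a superscript denotes summation, as in $v^{\mathcal Z}=\sum_{k\in\mathcal Z}v^k$ and $L^{\mathcal Z}=\sum_{k\in\mathcal Z}L^k$.

**2.1. Oracles and upper models.** When called at $x_+$, the oracle of $f^k$ returns an upper estimate of $f^k(x_+)$, a lower estimate $\underline f^k_+$, and a vector $z^k$ such that $f^k(\cdot)\ge \underline f^k_++\langle z^k,\cdot-x_+\rangle$. Necessarily $\|z^k\|\le L^k$. The oracle is *exact* if both estimates equal $f^k(x_+)$. Exact answers are always admissible in [18], and we assume them until section 5.

The method keeps a stability center $\bar x$ and reference values $\bar f^k\ge f^k(\bar x)$, with sum $\bar f$. We keep the reference values fixed between serious steps, as is automatic when they are exact. The method also keeps upper models $\hat f^k$ [18, (2.6)]. All we use about these is that

$$f^k(x)\le \hat f^k(x)\le \bar f^k+L^k\|x-\bar x\|, \tag{2.1}$$

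and that, after a call at $x_+$, the value $\hat f^k(x_+)$ is at most the returned upper estimate.

**2.2. The master problem.** A call at $x_+$ gives the linearization error $\alpha^k=\bar f^k-\underline f^k_++\langle z^k,x_+-\bar x\rangle\ge0$. A *row* $(\mathcal Z_i,z_i,\alpha_i)$ is obtained by summing the pairs $(z^k,\alpha^k)$ over a set $\mathcal Z_i$. Given a bundle $\mathcal B$ of rows and $t>0$, the master problem is

$$-\Delta=\min_{d,v}\Big\{\, v^{\mathcal K}+\frac{\|d\|^2}{2t}\ :\ v^{\mathcal Z_i}\ge\langle z_i,d\rangle-\alpha_i,\ \ i\in\mathcal B\Big\}. \tag{2.2}$$

Its optimal multipliers $\theta_i\ge0$ satisfy $\sum_{i:\,k\in\mathcal Z_i}\theta_i=1$ for each $k$. With $z_*=\sum_i\theta_iz_i$ and $\alpha_*=\sum_i\theta_i\alpha_i$, an optimal $(d,v)$ satisfies

$$d=-tz_*,\qquad \Delta=\tfrac t2\|z_*\|^2+\alpha_*\le -v^{\mathcal K},\qquad \|z_*\|\le\sum_i\theta_iL^{\mathcal Z_i}=L. \tag{2.3}$$

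**2.3. The algorithm.** The parameters are $0<m_1<m_2<1$ and the tolerances $\delta_1,\delta_2\ge0$.

> **0** (Initialization) Call every oracle at $\bar x$, set the reference values, and insert one row per component.
>
> **1** (Master problem) Choose $t>0$, solve (2.2), and set $x_+=\bar x+d$.
>
> **2** (Stopping condition) If $\|z_*\|\le\delta_1$ and $\alpha_*\le\delta_2$, stop.
>
> **3** (Inner loop) Call the oracles of a *group* $\mathcal Z\subseteq\mathcal K$ at $x_+$, so that at least one of the following holds:
> $$\sum_{k\in\mathcal Z}\big(\underline f^k_+-\bar f^k-v^k\big)\ge m_1\Delta, \tag{2.4}$$
> $$\sum_{k\in\mathcal K}\hat f^k(x_+)\le\bar f+(1-m_2)v^{\mathcal K}. \tag{2.5}$$
>
> **4** (Update) Partition $\mathcal Z$ and insert one row per class. Make either a *null step* (NS), allowed under (2.4), or a *serious step* (SS), allowed under (2.5). An SS sets $\bar x\leftarrow x_+$ and $\bar f^k\leftarrow\hat f^k(x_+)$, and translates the rows accordingly. Go to Step 1.

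Step 3 can always be completed. Indeed, if both tests fail for $\mathcal Z=\mathcal K$, the summed upper and lower estimates differ by more than $(m_2-m_1)\Delta$. As in [18, sections 3.3 and 3.6], the order of the calls is free, and the inner loop may continue after a test has been passed.

Test (2.4) is [18, (3.10)], with the component model values read from $v$ as in [18, (3.15)]. It says that the master solution violates (1.2) by at least $m_1\Delta$. For the two extreme schemes this is equivalent to [18, (3.6)], which asks that the model of $f$ rise by $m_1\Delta$ at $x_+$. Under partial aggregation the equivalence is lost, and checking the latter condition means solving a linear program over the whole bundle each time. Our lower bounds concern (2.4) only.

The inner loop is meant to pass a test with few calls, and the upper models suggest how. The **greedy rule** calls the components in decreasing order of the relative gap

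$$\big(\hat f^k(x_+)-\bar f^k-v^k\big)/L^k, \tag{2.6}$$

breaks ties by smallest index, stops as soon as a test is passed, and inserts a single row.

## 3. The lower bound.

Throughout this section no row is deleted, and

$$n=1,\qquad f^k(x)=L^k|x|,\qquad \bar x=0, \tag{3.1}$$

with the oracle of $f^k$ returning the subgradient $-L^k$ at $0$. We call $L^k$ the *weight* of component $k$. The center is optimal, so the method only has to certify this. In Lagrangian terms, it has to find a convexified solution of $\sum_kL^ky^k=0$, $y^k\in\{-1,1\}$. By (2.1), the upper models are exact: $\hat f^k=f^k$.

**3.1. Reduction to a covering problem.** Suppose that all trial points so far have been positive. Let $\mathcal G$ be the family of the supports of the rows inserted at Step 4, and define

$$\tau=\min\big\{\,u^{\mathcal K}\ :\ u\ge0,\ \ u^{\mathcal Z}\ge L^{\mathcal Z}\ \ \forall\mathcal Z\in\mathcal G\,\big\},\qquad \zeta=L-2\tau. \tag{3.2}$$

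LEMMA 3.1. *If $\zeta\le0$, the method stops. If $\zeta>0$, the solutions of* (2.2) *are given by $d=t\zeta$ and $v^k=(2u^k-L^k)d$, with $u$ optimal in* (3.2). *In this case $|z_*|=\zeta$, $\alpha_*=0$, test* (2.5) *fails, the gap* (2.6) *equals $2d(1-u^k/L^k)$, and* (2.4) *is equivalent to*

$$L^{\mathcal Z}-u^{\mathcal Z}\ \ge\ m_1\zeta/4. \tag{3.3}$$

*Proof.* The initial rows are $v^k\ge-L^kd$ and the others are $v^{\mathcal Z}\ge L^{\mathcal Z}d$, so all linearization errors vanish. For $d\le0$, the initial rows make the objective nonnegative. For $d>0$, the substitution $v^k=(2u^k-L^k)d$ turns the rows into the constraints of (3.2), and minimizing over $u$ leaves $-\zeta d+d^2/(2t)$.

Hence $d=0$ if $\zeta\le0$. Otherwise $d=t\zeta$ and $\Delta=d\zeta/2$. The left-hand side of (2.5) is then $Ld>0$, while its right-hand side is negative. Finally, $f^k(d)-v^k=2d(L^k-u^k)$ gives the last two claims. □

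In particular, the next trial point is again positive, so the lemma applies at every iteration. Also, $t$ appears in neither (3.2) nor (3.3), so tuning it cannot affect what follows.

These instances are easy for the two extreme schemes. Recall that full aggregation splits $z_*=\sum_kz_*^k$ by component and inserts the single row for $f$ with slope $z^{\mathcal Z}+z_*^{\mathcal K\setminus\mathcal Z}$ [18, (3.13)]. On (3.1) it uses $v^k=z_*^kd$ in (2.4).

PROPOSITION 3.2. *On* (3.1) *with $0<\delta_1<L$, and for any choice of the groups, full disaggregation and full aggregation stop after at most $\lceil(2/m_1)\ln(L/\delta_1)\rceil$ null steps.*

*Proof.* Under full disaggregation, $u^k=L^k$ for the components already evaluated at a trial point, and $u^k=0$ for the others. So (3.3) increases $\tau$ by at least $m_1\zeta/4$.

Under full aggregation, the model is a maximum of linear functions, and $z_*$ is their largest slope for as long as this is negative. By (2.4), the new slope is at least $z_*+m_1\Delta/d=(1-m_1/2)z_*$.

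In both cases $|z_*|$ starts at $L$ and is multiplied by at most $1-m_1/2$ at each step, while $\alpha_*=0$. □

**3.2. A binary counter.** Fix an integer $q\ge3$ and let $\Lambda=\lfloor4q/m_1\rfloor$. Take $5q$ components of weight one, named $p_j,r_j,a_j,b_j,c_j$ for $j=1,\dots,q$. The smallest indices go to $p_1,\dots,p_q,r_1,\dots,r_q$, in this order. The remaining components form $3q+4$ disjoint *blocks*, of which only the total weights matter.

- Blocks $P_j',A_j',B_j'$ bring the weights of the sets
$$P_j=\{p_j,a_j,b_j,c_{j+1}\}\cup P_j',\qquad A_j=\{a_j,c_j\}\cup A_j',\qquad B_j=\{b_j,c_j\}\cup B_j'$$
to $2q$, $q$, and $q$, respectively. The element $c_{q+1}$ is omitted.
- Blocks $G_1,G_2,G_3$ have weights $12q^2$, $8q^2$, and $4q^2$. Their union is denoted by $G$.
- A last block brings the total weight to $L=52q^2+\Lambda$.

The components outside the last block weigh at most $28q^2+q$, so all block weights are positive integers. In the *uniform instance*, every block consists of components of weight one. Then $N=L$ and every component is $|x|$. In the *weighted instance*, every block is a single component, and $N=8q+4$.

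The first three iterations are prescribed. Their groups are

$$G_1\cup\bigcup_jP_j,\qquad G_2\cup\bigcup_jA_j,\qquad G_3\cup\bigcup_jB_j. \tag{3.4}$$

Each union is disjoint. Each group is evaluated completely, and one row is inserted for each of its sets $P_j$, $A_j$, or $B_j$, and for each of its components in $G$.

LEMMA 3.3. *If $\delta_1\le q$, the iterations* (3.4) *are valid null steps, whichever optimal solutions of* (2.2) *are used.*

*Proof.* Let $C=\bigcup_j(P_j\cup A_j\cup B_j)$. The disjoint rows $P_j$ force $u^C\ge2q^2$. Setting $u^{a_j}=u^{b_j}=q$ satisfies all the rows $P_j,A_j,B_j$ with exactly this mass. Hence, at iterations 2 and 3, every optimal $u$ has $u^C=2q^2$, has $u^k=L^k$ on the blocks $G_i$ already used, and vanishes elsewhere. Using $m_1\Lambda/4\le q$ and $m_1<1$, we obtain:

| iteration | $\tau$ | $\zeta$ | $m_1\zeta/4$ is at most | $L^{\mathcal Z}-u^{\mathcal Z}$ is at least |
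|---|---|---|---|---|
| 1 | $0$ | $\Lambda+52q^2$ | $q+13q^2$ | $14q^2$ |
| 2 | $14q^2$ | $\Lambda+24q^2$ | $q+6q^2$ | $9q^2-2q^2$ |
| 3 | $22q^2$ | $\Lambda+8q^2$ | $q+2q^2$ | $5q^2-2q^2$ |

In each case $\zeta>\delta_1$ and (3.3) holds. □

These rows make mass on $p_j$ cheap. One unit placed there allows almost one unit to be removed elsewhere, for a net cost of $2^{-j}$. The master problem will therefore satisfy later rows by moving mass among the $p_j$.

For an integer $0\le i<2^q$, define binary digits $\beta_j(i)$ by $i\,2^{-q}=\sum_{j=1}^q\beta_j(i)2^{-j}$, and set

$$Z_i=\{\,p_j:\beta_j(i)=0\,\}\ \cup\ \Big\{\,r_h: h\le\textstyle\sum_j\beta_j(i)\,\Big\}. \tag{3.5}$$

Each $Z_i$ consists of exactly $q$ components of weight one.

LEMMA 3.4. *Let $\mathcal G$ consist of the supports inserted in* (3.4) *and of $Z_0,\dots,Z_{i-1}$, and write $\beta_j=\beta_j(i)$. Then $\tau=26q^2+q\,i\,2^{-q}$, and* (3.2) *has the unique solution*

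$$u^{p_j}=q\beta_j,\qquad u^{c_j}=q\sum_{h\ge j}\beta_h2^{\,j-h-1},\qquad u^{a_j}=u^{b_j}=q-u^{c_j}, \tag{3.6}$$

*with $u^k=L^k$ on $G$ and $u^k=0$ elsewhere.*

*Proof.* We first check feasibility. We have $0\le u^{c_j}<q$ and, with $u^{c_{q+1}}=0$,

$$2u^{c_j}=u^{p_j}+u^{c_{j+1}}. \tag{3.7}$$

Hence $u\ge0$, and the rows $A_j$, $B_j$, and $P_j$ hold with equality. If $i'<i$, the first digit $j$ in which the two differ has $\beta_j(i')=0$ and $\beta_j(i)=1$. Then $p_j\in Z_{i'}$ and $u^{p_j}=q$, so the row $Z_{i'}$ holds. The total mass is

$$24q^2+\sum_ju^{P_j}+u^{c_1}=26q^2+q\,i\,2^{-q}.$$

We now construct a dual solution. For each $j$ with $\beta_j=1$, let $i_j<i$ be the integer with digits $(\beta_1,\dots,\beta_{j-1},0,1,\dots,1)$. The components of type $p$ in $Z_{i_j}$ are $p_j$ and those $p_h$ with $h<j$ and $\beta_h=0$. In particular, $u$ satisfies this row with equality. Assign the multipliers

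$$1-2^{-j}\ \text{ to } P_j,\qquad 2^{-j}\ \text{ to each of } A_j \text{ and } B_j,\qquad 2^{-j}\ \text{ to } Z_{i_j}\ \text{ when }\beta_j=1,$$

together with 1 to each singleton row of $G$ and 0 to all other rows. Call *load* of a component the sum of the multipliers of the rows containing it. The loads are as follows.

- For $a_j$ and $b_j$, the load is $(1-2^{-j})+2^{-j}=1$.
- For $c_j$, it is $(1-2^{-(j-1)})+2\cdot2^{-j}=1$, also when $j=1$.
- For $p_j$ with $\beta_j=1$, it is $(1-2^{-j})+2^{-j}=1$. On $G$ it is 1 as well.
- For $p_h$ with $\beta_h=0$, it is $1-2^{-h}+\sum_{j>h}\beta_j2^{-j}<1$.
- For $r_h$, it is at most $\sum_j2^{-j}<1$.
- Any other component lies in at most one row, whose multiplier is below 1.

All loads are at most 1, so the multipliers are dual feasible. Since $u$ is supported on components of load 1, and every row with a positive multiplier is tight, both solutions are optimal.

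By complementary slackness, any optimal solution vanishes where the load is below 1, and is tight on the rows with positive multipliers. This fixes it on $G$, and the rows $Z_{i_j}$ give $u^{p_j}=q$ when $\beta_j=1$. The rows $A_j$ and $B_j$ give $u^{a_j}=u^{b_j}=q-u^{c_j}$. The rows $P_j$ then give (3.7), which determines $u^{c_q},\dots,u^{c_1}$. □

**3.3. The greedy run.** It remains to show that the greedy rule generates the sets (3.5) by itself.

THEOREM 3.5. *Let $0<m_1<m_2<1$, $q\ge3$, $\delta_1\le q$, and $\delta_2\ge0$. Run the algorithm, without deleting rows, on the uniform instance ($N=52q^2+\lfloor4q/m_1\rfloor$) or on the weighted one ($N=8q+4$). Use* (3.4) *in the first three iterations and the greedy rule afterwards. Then, for every sequence of stabilization parameters and every choice of optimal master solutions, the algorithm makes more than $2^q/q$ consecutive null steps.*

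*Moreover, in iterations $4,\dots,4+\lfloor2^q/q\rfloor$, the primal master solution is unique and, in the uniform instance, no smaller group passes either test.*

*Proof.* We show by induction that, for $0\le i\le2^q/q$, iteration $4+i$ is a null step with group $Z_i$. By Lemma 3.3 and the induction hypothesis, Lemma 3.4 applies at this iteration. Hence the master solution is unique and

$$\zeta=\Lambda-2q\,i\,2^{-q}\in[\Lambda-2,\Lambda].$$

Since $\zeta\ge4q-2>\delta_1$, the method does not stop. Since $4q/m_1-1<\Lambda\le4q/m_1$, we also have

$$q-1<m_1\zeta/4\le q. \tag{3.8}$$

By Lemma 3.1, the components with the largest gap are those with $u^k=0$. In index order, the first $q$ of them form exactly $Z_i$. Each contributes 1 to the left-hand side of (3.3), so by (3.8) the test is first passed at the $q$th call. Test (2.5) fails, and a null step with the row $Z_i$ results.

In the uniform instance no component contributes more than 1 to (3.3), so $q$ calls are necessary. □

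For fixed $m_1$, the count is $2^{\Omega(\sqrt N)}$ in the uniform instance and $2^{\Omega(N)}$ in the weighted one. With $\delta_1=q$ we have $L/\delta_1\le56q/m_1$. Partial aggregation thus needs $2^{\Omega(L/\delta_1)}$ steps where, by Proposition 3.2, both extremes need $O(\log(L/\delta_1))=O(\log N)$.

The example also shows which step of the usual reasoning fails. It is asserted in [18, section 3.4] that each $v^k$ remains a lower estimate of its component under partial aggregation. The relaxation argument given there only establishes this for the sum $v^{\mathcal K}$. In (3.6), a digit $\beta_j=1$ gives $v^{p_j}=(2q-1)d$, although $f^{p_j}(x_+)=d$. Such excesses satisfy the new rows while barely raising the model of $f$. Since the solution is unique, no tie-breaking rule can remove them.

## 4. Upper bounds, evaluation orders, and deletion.

We return to general instances of (1.1) with exact oracles. In sections 4.1–4.3 we consider consecutive iterations at one center, with $t$ fixed and no row deleted. Subscripts now denote iterations, $\mathcal Z_i$ is the whole group of iteration $i$, and

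$$w_j^k=f^k(\bar x+d_j)-\bar f^k-v_j^k,\qquad Q(\delta)=1+\frac{16\,tL^2}{m_1^2\,\delta}.$$

Thus (2.4) reads $w_j^{\mathcal Z_j}\ge m_1\Delta_j$, and $Q(\delta)$ has the order of the classical null-step bound [5, 11]. By (2.3), $\Delta>\min\{\delta_2,t\delta_1^2/2\}$ until the method stops.

**4.1. Counting groups.** The following estimate replaces [18, Lemma 3.2].

LEMMA 4.1. *For $i<j$ one has $w_j^{\mathcal Z_i}\le2L^{\mathcal Z_i}\|d_j-d_i\|$. If moreover $0<m_1\Delta_j\le2L\|d_j-d_i\|$, then*

$$\frac1{\Delta_j}\ \ge\ \frac1{\Delta_i}+\frac{m_1^2}{16\,tL^2}. \tag{4.1}$$

*Proof.* The rows of iteration $i$ imply

$$v_j^{\mathcal Z_i}\ge f^{\mathcal Z_i}(\bar x+d_i)-\bar f^{\mathcal Z_i}-L^{\mathcal Z_i}\|d_j-d_i\|,$$

and Lipschitz continuity gives the first claim.

After minimization over $v$, the objective of (2.2) is $(1/t)$-strongly convex in $d$, and it does not decrease when rows are added. Hence $\Delta_i-\Delta_j\ge\|d_j-d_i\|^2/(2t)\ge c\Delta_j^2$, where $c=m_1^2/(8tL^2)$. By (2.3), $\|d_j-d_i\|\le2tL$, so $m_1\Delta_j\le4tL^2$ and $c\Delta_j\le1$. Therefore $1/\Delta_j-1/\Delta_i\ge c/(1+c\Delta_j)\ge c/2$. □

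THEOREM 4.2. *With exact oracles, fixed $t$, and no deletion, each group occurs at most $Q(\delta)$ times in a sequence of consecutive null steps with $\Delta\ge\delta>0$. The length of the sequence is thus at most $(2^N-1)Q(\delta)$. It is at most $NQ(\delta)$ if all groups are prefixes of a fixed order, and at most $N^2Q(\delta)$ if they are arcs of a fixed cyclic order.*

*Proof.* If $\mathcal Z_i=\mathcal Z_j$ with $i<j$, then $m_1\Delta_j\le w_j^{\mathcal Z_i}\le2L\|d_j-d_i\|$, so (4.1) holds. Since $0<1/\Delta\le1/\delta$, the claims follow. □

**4.2. The base 2 is sharp.** If the master problem may return any of its optimal solutions, the factor $2^N$ is almost attained, even at a relative tolerance that does not depend on $N$. Let $H$ be the binary entropy function.

PROPOSITION 4.3. *For all $M\ge5$ and $N\ge4$ there is an instance* (3.1) *on which, if $\delta_1<L/(4M+5)$, some choice of groups and of optimal master solutions gives at least $2^{(1-H(2/M))(N-3)}$ consecutive null steps.*

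*Proof.* Take $q=N-3$ components of weight one, a component $g$ of weight $q$, and a component $h$ of weight $2Mq$. Together they form a set $A$ of weight $(2M+2)q$. A last component has weight $L^A+q$, so $L=(4M+5)q$. Every group will be inserted as one row. The first group is $A$, which satisfies (3.3) because $L^A\ge L/4$.

By Gilbert's greedy argument [9], there are at least $2^{(1-H(2/M))q}$ subsets $S_1,S_2,\dots$ of the unit components with pairwise Hamming distance at least $2q/M$. List them by nonincreasing size, so that $|S_i\setminus S_j|\ge q/M$ for $i<j$. The subsequent groups are the sets $S_j\cup\{g\}$, in this order.

Before the $j$th of them, let $u$ equal $2M$ on the unit components outside $S_j$. Put on $h$ the nonnegative remainder that makes $u^A=L^A$, and let $u$ vanish elsewhere. For $i<j$ we have $u^{S_i}\ge2q\ge L^{S_i\cup\{g\}}$. So $u$ is feasible in (3.2), and it is optimal because of the row $A$. Hence $\zeta=q>\delta_1$. The group $S_j\cup\{g\}$ has weight at least $q$ and carries no mass, so it satisfies (3.3). □

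**4.3. Random orders.** A random order can produce exponentially many groups, so Theorem 4.2 says little about it. It is nevertheless safe.

PROPOSITION 4.4. *Under the assumptions of Theorem* 4.2, *let each inner loop use an independent, uniformly random order and stop as soon as a test is passed. Then the expected length of a sequence of consecutive null steps with $\Delta\ge\delta$ is at most $4(N^3+2N)Q(\delta)$.*

*Proof.* We use the rotation argument of the cycle lemma [6]. Fix $w\in\mathbb R^N$ and an order, and consider the partial sums of $w$, including the empty one. Rotating the order so that it starts after a maximum of these sums makes all prefix sums at most $\max\{0,w^{\mathcal K}\}$. If $w^{\mathcal K}>0$, starting after the last minimum makes all nonempty prefix sums positive. A random order therefore has each of these properties with probability at least $1/N$.

Divide the iterations into rounds of length $N^3+2N$. Let $E$ be the event that, for *every* $w$ with $w^{\mathcal K}>0$, one of the first $N^3+N$ orders of the round has all its nonempty prefix sums positive. There are at most $2^{N^2}$ families of the form $\{\mathcal Z:w^{\mathcal Z}>0\}$, by the standard bound on the number of threshold functions [14]. Hence

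$$\Pr(E)\ge1-2^{N^2}e^{-N^2-1}\ge1/2.$$

Assume $E$, and suppose that the sequence reaches one of the last $N$ iterations of the round, say $j$. Let $r$ be the maximum of $\|d_j-d_i\|$ over the first $N^3+N$ iterations $i$. By Lemma 4.1, the vector $(w_j^k-2rL^k)_k$ has a nonpositive sum on each of the corresponding prefixes $\mathcal Z_i$. By $E$, its total is nonpositive, that is, $w_j^{\mathcal K}\le2Lr$.

If $w_j^{\mathcal K}\ge m_1\Delta_j$, then (4.1) holds for some $i$ in the round. Otherwise, with conditional probability at least $1/N$, no prefix passes (2.4) and the sequence ends. Thus each round, given the past, ends the sequence or achieves (4.1) with probability at least $\frac12(1-(1-1/N)^N)\ge\frac14$. At most $Q(\delta)$ such rounds can occur. □

**4.4. Deleting rows.** So far all rows have been kept, which defeats the purpose of saving memory. For disaggregated bundles it is enough to retain the new rows and those with positive multipliers [18, Assumption 3 and Theorem 3.3]. This does not extend to partial aggregation.

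PROPOSITION 4.5. *On* (3.1) *with $N=16$, unit weights, $m_1=1/2$, and $\delta_1<12$, the greedy rule can cycle forever, even if only rows with zero multiplier are deleted.*

*Proof.* We keep the initial rows. For $\tau=0$ and $\tau=2$, the threshold in (3.3) is $2$ and $3/2$, respectively. In both cases the greedy rule selects the first two components with $u^k=0$.

The first group is $\{1,2\}$. The solution with mass 2 on component 1 is then optimal, and gives the group $\{2,3\}$. With the rows $\{1,2\}$ and $\{2,3\}$, the unique solution of (3.2) has mass 2 on component 2, and the next group is $\{1,3\}$. Optimal multipliers for (2.2) are 1 on the row $\{2,3\}$, 1 on the initial rows of the other fourteen components, and 0 elsewhere. So the row $\{1,2\}$ may be deleted.

In the same way, the pair of rows $(\{2,3\},\{1,3\})$ leads to $(\{1,3\},\{1,2\})$, and this leads back to $(\{1,2\},\{2,3\})$. Throughout the cycle $|z_*|=12$. □

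## 5. Stabilizing the component values.

All the examples above rely on large, almost free movements of $v$. The natural remedy is to include $v$ in the proximal term. Penalizing dual variables is standard in column generation [2], and the null-step estimate below is a step of Hildreth's method [10]. What needs care is that the multipliers of a component no longer sum to one, so $z_*$ need not be an approximate subgradient of $f$. The known Lipschitz constants resolve this, and they also provide the right scaling. In this section the oracles may be inexact, provided they are accurate enough on demand for Step 3 to be completed.

**5.1. The modified master problem.** A triple $(\lambda,z,\alpha)$ with $\lambda\in\mathbb R_+^N$ is a *valid row* if

$$\sum_k\lambda^k\big(f^k(\bar x+d)-\bar f^k\big)\ \ge\ \langle z,d\rangle-\alpha\qquad\forall d\in\mathbb R^n. \tag{5.1}$$

Taking $d=0$ shows that $\alpha\ge0$. The row (1.2) is valid, with $\lambda$ the indicator vector of $\mathcal Z$, and so is any nonnegative combination of valid rows. We replace (2.2) by

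$$-\Delta=\min_{d,v}\Big\{v^{\mathcal K}+\frac1{2t}\Big(\|d\|^2+\sum_k\frac{(v^k)^2}{L\,L^k}\Big)\ :\ \langle\lambda_i,v\rangle\ge\langle z_i,d\rangle-\alpha_i,\ \ i\in\mathcal B\Big\}. \tag{5.2}$$

The origin is feasible, and again $v^{\mathcal K}\le-\Delta$. By quadratic programming duality, $\Delta$ is the minimum of

$$\Phi(\lambda,z,\alpha)=\alpha+\frac t2\Big(\|z\|^2+L\sum_kL^k(1-\lambda^k)^2\Big) \tag{5.3}$$

over the nonnegative combinations of the rows. A minimizer $(\lambda_*,z_*,\alpha_*)$, the *aggregate row*, gives

$$d=-tz_*,\qquad v^k=-tLL^k(1-\lambda_*^k). \tag{5.4}$$

Let $\rho=\sum_kL^k|1-\lambda_*^k|$. The *modified algorithm* uses (5.2) with fixed $t$, and stops when $\|z_*\|+\rho\le\delta_1$ and $\alpha_*\le\delta_2$. Tests (2.4) and (2.5) are unchanged, so calls can still be skipped at both kinds of step.

After an NS, the bundle need only contain the aggregate row and the row of the group. After an SS it may contain any valid rows, or none. With the upper model given by the right-hand side of (2.1), the method stores $O(n+N)$ numbers.

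**5.2. Convergence.** The new stopping condition gives the same guarantee on $\bar x$ as the old one.

LEMMA 5.1. *For all $x$, $f(x)\ge f(\bar x)-\alpha_*-(\|z_*\|+\rho)\|x-\bar x\|$. Moreover, $\Delta\ge\alpha_*+\frac t4(\|z_*\|+\rho)^2$.*

*Proof.* Split each difference $f^k(x)-f^k(\bar x)$ with the coefficients $\lambda_*^k$ and $1-\lambda_*^k$. By (5.1) and $\bar f^k\ge f^k(\bar x)$, the first parts sum to at least $\langle z_*,x-\bar x\rangle-\alpha_*$. By Lipschitz continuity, the second parts sum to at least $-\rho\|x-\bar x\|$. The last claim follows from (5.3) and the Cauchy–Schwarz bound $\rho^2\le L\sum_kL^k(1-\lambda_*^k)^2$. □

LEMMA 5.2. *At the $h$th iteration with a given center, $\Delta\le4tL^2/(m_1^2h)$.*

*Proof.* For $h=1$ we have $\Delta\le\Phi(0,0,0)=tL^2/2$. At an NS, let $\sigma=\langle z^{\mathcal Z},d\rangle-\alpha^{\mathcal Z}-v^{\mathcal Z}$. This is the left-hand side of (2.4), so $\sigma\ge m_1\Delta$. Add $\theta\ge0$ times the new row to the aggregate row. By (5.3) and (5.4), the resulting value of $\Phi$ is

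$$\Delta-\theta\sigma+\frac{t\theta^2}2\big(\|z^{\mathcal Z}\|^2+L\,L^{\mathcal Z}\big)\ \le\ \Delta-\theta\sigma+tL^2\theta^2.$$

Choosing $\theta=\sigma/(2tL^2)$ shows that the next value satisfies $\Delta_+\le\Delta-m_1^2\Delta^2/(4tL^2)$. Hence $\Delta_+=0$ or $1/\Delta_+\ge1/\Delta+m_1^2/(4tL^2)$, and the claim follows by induction. □

THEOREM 5.3. *Let $f_*=\inf f>-\infty$, and let $\bar f_1$ be the initial value of $\bar f$. For any choice of the groups, the modified algorithm has the following properties.*

(i) *If $\delta=\min\{\delta_2,t\delta_1^2/4\}>0$, the algorithm stops, and the total number of its null and serious steps is at most*

$$\Big(1+\frac{\bar f_1-f_*}{(1-m_2)\delta}\Big)\frac{4tL^2}{m_1^2\,\delta}.$$

(ii) *Suppose that every center lies within distance $R$ of a minimizer $x_*$ and satisfies $\bar f^k-f^k(\bar x)\le L^kR$ for all $k$. If $t=5R^2/\varepsilon$, the number of iterations with $\bar f-f_*>\varepsilon$ is at most*

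$$\frac{80}{m_1^2(1-m_2)}\Big(\frac{LR}{\varepsilon}\Big)^2.$$

*Proof.* (i) By Lemma 5.1, $\Delta>\delta$ until the algorithm stops. Lemma 5.2 then bounds the number of steps at each center by $4tL^2/(m_1^2\delta)$. By (2.5), each SS decreases $\bar f$ by at least $(1-m_2)\delta$, and $\bar f\ge f_*$ throughout.

(ii) Let $\gamma=\bar f-f_*>\varepsilon$. By (5.1), the pair $d=x_*-\bar x$, $v^k=f^k(x_*)-\bar f^k$ is feasible in (5.2). Since $|v^k|\le2L^kR$, its objective value is at most $-\gamma+5R^2/(2t)$. Hence $\Delta\ge\gamma-\varepsilon/2\ge\gamma/2$.

By Lemma 5.2, this center is used for at most $8tL^2/(m_1^2\gamma)$ iterations. By (2.5), the next SS multiplies $\gamma$ by at most $1-(1-m_2)/2$. The sum of $1/\gamma$ over the centers with $\gamma>\varepsilon$ is therefore at most $2/((1-m_2)\varepsilon)$, and the bound follows. □

The order in (ii) is that of the classical lower bound for a single Lipschitz function in high dimension [15]. On the instances of Theorem 3.5, no SS can occur and $\alpha_*=0$. Lemmas 5.1 and 5.2 then show that the modified algorithm stops after at most $16L^2/(m_1\delta_1)^2$ null steps. For $\delta_1=q$ and fixed $m_1$ this is $O(q^2)$, compared with more than $2^q/q$.

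## 6. Conclusions.

The convergence theory of [18] for disaggregated and fully aggregated models does not carry over to partly aggregated rows under the test (2.4). If all rows are kept, the number of null steps can be exponential in the number of components, already for multiples of $|x|$ and with unique master solutions. In the worst case over groups and master solutions, the base of the exponential is exactly 2. If rows are deleted in the usual way, convergence itself can fail. Fixed, cyclic, and random orders limit the loss to a polynomial factor when all rows are kept, and stabilizing the component values removes the dependence on $N$ for every order.

Two questions remain open. Theorem 3.5 uses three prescribed iterations, and we do not know whether a solver-independent exponential bound holds when the greedy rule is used from the start. Also, Theorem 5.3 counts iterations, so how many oracle calls the modified method saves in practice must be determined by experiment.
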